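# Capacity of Field-of-View-Limited Sensor Tasking: Custody of Diffusing Objects and Recovery of Gaussian Tracks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic question in Space Situational Awareness is how many objects a set of sensors can maintain when an object outside the field of view is missed. This question is studied over all closed-loop tasking policies, for independent objects and one object addressed per exposure.

For objects following Gaussian random walks in the sky plane with step covariance $Q$, every policy is shown to spend, on long-run average, at least $2\pi\sqrt{\det Q}$ of searched area per step of custody. The mean number of objects in custody is therefore bounded by an explicit linear program. A policy with no lookahead attains the bound asymptotically, provided that detection within the field is certain, heterogeneity is bounded, and motion per visibility period is small relative to the field.

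A second linear program bounds the one-time recovery of a catalog with arbitrary Gaussian along-track motion, or with planar motion driven by four Gaussian parameters. This bound is asymptotically attained under a separation of scales.

## 1. INTRODUCTION

Growth in the space object population makes it important to know when a sensor network has reached its limit. If a tasking algorithm loses objects, an operator must decide between a better algorithm and more sensors. Comparisons between algorithms cannot settle this. A bound that holds for every policy is needed, together with a policy that reaches it.

Catalog maintenance is usually treated through covariance, using greedy [1] or receding horizon [2] methods. Fedeler, Holzinger and Whitacre [3] pose it as a Partially Observable Markov Decision Process (POMDP) and apply Monte Carlo Tree Search to 1000 objects. They note that some uncertainties outgrow the field of view, assume that a measurement is obtained regardless, and leave the ultimate capability of their observers to future study.

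Search with a finite field has been developed for individual space objects [4–6], and moving-target search has an extensive theory [7]. Van Keuk and Blackman [8] estimate the load of a radar track under a specified revisit scheme. Closest in method, Hajek, Mitzel and Yang [9] use rearrangement inequalities to find optimal paging and registration rules for a random walk. In their model, each search is completed at an externally given time.

This paper allows the tasker to search any part of an uncertainty region at any time, to stop early, and to exploit every miss. Beliefs are then far from Gaussian, and deep lookahead might be expected to keep them small at little cost.

Two contributions are made, under the sensing assumptions of Section 2.1.

The primary one is a capacity theorem for planar Gaussian random walks. Sensors that image an area $\Omega$ per step can hold, on long-run average, at most

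$$\frac{\Omega}{2\pi\sigma^2}$$

objects of per-axis step variance $\sigma^2$. The constant is sharp as the step size becomes small relative to the field of view. The theorem covers unequal objects, unequal sensors and periodic visibility. Its central step is a potential on beliefs that diffusion raises at a fixed rate, whatever shape earlier misses have produced.

The second contribution addresses orbital dynamics, whose errors are not random walks. For arbitrary Gaussian along-track motion, a recovery campaign is reduced to a linear program, with a matching policy under a separation of scales. The geometric input is a plank theorem of Bakaev and Polyanskii [10]. Relaxations of sensor constraints [11] and programs of this form for independent trials [12] are known. What is added is their validity for correlated looks at moving objects.

Section 2 describes the sensing model, Section 3 states and proves the theorems, and Section 4 evaluates them for example scenarios.

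## 2. DECISION PROCESSES AND FIELD-OF-VIEW SEARCH

### 2.1 The Tasking POMDP

There are $N$ independent objects. Positions are offsets from known nominal trajectories, either in the sky plane $\mathbb R^2$ or along track in $\mathbb R$.

An exposure selects one visible object and places a field of view, which is a square or interval of side $w$. It returns a *hit* if the object lies in the field and a *miss* otherwise. A hit may be accompanied by any measurement of the object's current position, including an exact one. As in [3], sensors are perfectly agile and share their data.

A policy is any measurable, possibly randomized, function of the past results. This includes tree search of any depth with exact Bayesian beliefs. The policies constructed below use only hits and misses.

### 2.2 Search Concepts

Area or length is written $|S|$, and $Z$ denotes a standard Gaussian vector of the relevant dimension.

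1. **Normalized field** - Relative to a position covariance $\Sigma$, or a variance $\sigma^2$ along track, the size of a field is
$$a=\frac{w^2}{2\pi\sqrt{\det\Sigma}}\ \ \text{(plane)},\qquad a=\sqrt{\frac{\pi}{8}}\,\frac{w}{\sigma}\ \ \text{(along track)}.\tag{1}$$

2. **Rearrangement** - For integrable $p\ge0$, let $p^*$ be its symmetric decreasing rearrangement. Let $\varphi$ be a centered isotropic Gaussian density, and let $E^*$ be the centered disc with $|E^*|=|E|$. Riesz's inequality [13, Theorem 3.7] gives
$$\int_E p*\varphi\le\int_{E^*}p^**\varphi.\tag{2}$$

3. **Raster** - Algorithm 1 searches for a single object.

**Algorithm 1** Raster with design covariance $\Sigma$ and tolerance $\varepsilon$.

1. Tile the space with fields of view, using a uniformly random offset.
2. Order the tiles by the Mahalanobis distance of their centers from the predicted position.
3. Expose them in order, stopping at the first hit or after $L=\lceil 1/(\varepsilon a)\rceil$ exposures.

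## 3. MODEL AND METHODOLOGY

We begin with the two problems and the results for each.

**Definition: Maintenance Problem.** Object $i$ starts at $X_i(0)=0$ and has independent $\mathcal N(0,Q_i)$ increments in $\mathbb R^2$, with $Q_i\succ0$. Set

$$\rho_i=2\pi\sqrt{\det Q_i}.$$

Visibility has period $D$. A *channel* $j$ is one sensor at one phase of this period. It takes an exposure of area $A_j$ every $D$ steps and sees a fixed subset of the objects. Exposures at a step are chosen from the results of earlier steps.

**Definition: Custody Capacity.** Before each step $t$, the policy names for each object a measurable gate $G_i(t)$ of area at most $\alpha$. The capacity is

$$C=\sup_{\alpha<\infty}\ \sup_{\text{policies}}\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{i=1}^N P\big(X_i(t)\in G_i(t)\big).$$

It will be compared with the following program, whose variables range over visible pairs:

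$$C_{LP}=\max\Big\{\sum_{i,j}f_{ij}:\ f\ge0,\ \ \sum_j f_{ij}\le1\ \ \forall i,\ \ \sum_i D\rho_if_{ij}\le A_j\ \ \forall j\Big\}.\tag{3}$$

**Theorem 1.**

(a) Every maintenance problem satisfies $C\le C_{LP}$.

(b) For every $\theta\in(0,0.1]$ and $\chi\ge1$ there is $\delta_0>0$ with the following property. Suppose that, for some $\delta\le\delta_0$, the eigenvalues of $DQ_i/A_j$ lie in $[\delta/\chi,\delta]$ for all visible pairs. Then $C\ge(1-7\theta)C_{LP}$.

**Definition: Recovery Problem.** Finitely many exposures $k$, from any number of sensors, are listed in time order. The positions $(X_{ik})_k$ of each object are jointly Gaussian and centered, with nonsingular marginal covariances $\Sigma_{ik}$. One of two models is assumed:

* *Along-track:* positions are scalar, with arbitrary correlation over time.
* *Four-parameter:* positions are planar and, for each object, are linear functions of four Gaussian variables.

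A first hit on object $i$ at exposure $k$ earns $r_{ik}\ge0$, which is nonincreasing in $k$. The optimal expected reward is $V^*$. Let $p_{ik}=\min(1,a_{ik})$, with $a_{ik}$ from Equation 1. With variables over visible pairs, define

$$V_{LP}=\max\Big\{\sum_{i,k}r_{ik}p_{ik}x_{ik}:\ x\ge0,\ \ \sum_ix_{ik}\le1\ \ \forall k,\ \ \sum_kp_{ik}x_{ik}\le1\ \ \forall i\Big\}.\tag{4}$$

**Definition: Scale Separation.** Let $e_1,\dots,e_L$ be an object's offsets from the predicted position during a raster. The raster is *fine and fast* if

$$w\le\varepsilon^2\sqrt{\lambda_{\min}(\Sigma)},\qquad P\Big(\max_{l\le L}|e_l-e_1|>\varepsilon^2w\Big)\le\varepsilon^2.\tag{5}$$

A recovery problem is *$\varepsilon$-separated* if each sensor's exposures split into consecutive blocks, of lengths $B\ge\varepsilon^{-3}$, such that the following holds in each block.

* Each object is either never visible, or always visible with $p_{ik}$ and $r_{ik}$ varying by factors of at most $1+\varepsilon$.
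* For each visible object and each exposure $k$ with at least $\varepsilon B$ exposures remaining, one of two things is true. Either a centered exposure hits with probability at least $1-2\varepsilon$, or the raster starting at $k$ with covariance $\Sigma_{ik}$ is fine and fast and has $L\le\varepsilon^3B$.

**Theorem 2.**

(a) Every recovery problem satisfies $V^*\le V_{LP}$.

(b) If the problem is $\varepsilon$-separated with $\varepsilon\le0.05$, then $V^*\ge(1-14\varepsilon)V_{LP}$.

### 3.1 Diffusion adds a fixed search cost

Consider one object of the maintenance problem. Change coordinates so that $Q=I/(2\pi)$. Areas are then measured in units of $\rho$. Let $W$ be one increment and $\varphi$ its density.

For an unnormalized belief $p$ and for $c,u\ge0$, define

$$M_p(u)=\inf_{|E|\le u}\int_{E^c}p,\qquad \Psi(p,c,u)=\int_0^uM_p(s)\,ds+cM_p(u),\qquad \Phi(p,c)=\inf_{u\ge0}\Psi(p,c,u).$$

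Thus $\Phi$ is the least cost of searching for a frozen object when the search may be abandoned at a penalty $c$. Since $M_p(u)=\int_{\pi|x|^2\ge u}p^*$, we have

$$\Psi(p,c,u)=\int f_{u,c}(\pi|x|^2)\,p^*(x)\,dx,\qquad f_{u,c}(v)=\min(u,v)+c\,\mathbf 1\{v\ge u\}.\tag{6}$$

**Lemma 1.** For every integrable $p\ge0$, every $c\ge 0$ and every set $S$ of finite area,

$$\Phi(p,c)\le c\int p,\tag{7}$$

$$\Phi(p\mathbf 1_{S^c},c)\ge\Phi(p,c)-|S|\int p,\tag{8}$$

$$\Phi(p*\varphi,c+1)\ge\Phi(p,c)+\int p.\tag{9}$$

*Proof.* Taking $u=0$ gives Equation 7.

For Equation 8, put $p'=p\mathbf 1_{S^c}$. Then $M_p(u+|S|)\le M_{p'}(u)$, so $\Psi(p,c,u+|S|)\le|S|\int p+\Psi(p',c,u)$. Now take the infimum over $u$.

For Equation 9, fix $u$. Equation 2 gives $M_{p*\varphi}(s)\ge\int_{\pi|x|^2\ge s}p^**\varphi$ for every $s$. Therefore

$$\Psi(p*\varphi,c+1,u)\ge\int p^*(x)\,E f_{u,c+1}(\pi|x+W|^2)\,dx.\tag{10}$$

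Put $v=\pi|x|^2$. Let $\gamma_0=0,\gamma_1,\dots$ be the arrival times of a unit-rate Poisson process. Independently, let $I$ and $J$ be independent Poisson variables with means $v$ and $u$. By the Poisson mixture representation of the noncentral chi-square law, $\pi|x+W|^2$ is distributed as $\gamma_{I+1}$.

Counting arrivals up to time $u$, and separately up to time $v$, gives

$$P(\gamma_{I+1}\ge u)=P(J\le I)=P(\gamma_J\le v).$$

This classical identity is an instance of Siegmund duality [14]. Optional stopping of the compensated Poisson process gives

$$E\min(\gamma_{I+1},u)=E\min(I+1,J),\qquad E\min(\gamma_J,v)=E\min(I,J).$$

Since $\min(I+1,J)=\min(I,J)+\mathbf 1\{J>I\}$, it follows that

$$Ef_{u,c+1}(\gamma_{I+1})=E\min(I,J)+P(J>I)+(c+1)P(J\le I)=1+Ef_{\gamma_J,c}(v).$$

The law of $\gamma_J$ does not depend on $x$. By Equation 6, the right side of Equation 10 equals $\int p+E\Psi(p,c,\gamma_J)$, which is at least $\int p+\Phi(p,c)$. ∎

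**Lemma 2.** Let the walk start at a known point, let $S_1,\dots,S_n$ be fixed sets of finite area, and let $T$ be the first $t$ with $X(t)\in S_t$, or $\infty$ if there is none. In the original units,

$$\rho\,E[T;\,T\le n]\le\sum_{t=1}^n|S_t|\,P(T\ge t).\tag{11}$$

*Proof.* Take $\rho=1$, and let $p_t$ be the density of $X(t)$ on the event $T>t$. Then $p_t=(p_{t-1}*\varphi)\mathbf 1_{S_t^c}$.

At the first step $M_\varphi(u)=e^{-u}$, so $\Phi(\varphi,1)=1$. Applying Equations 8 and 9 alternately, and then Equation 7, gives

$$\sum_{t=1}^n(1-|S_t|)P(T\ge t)\le\Phi(p_n,n)\le nP(T>n).$$

The claim follows because $\sum_{t\le n}P(T\ge t)-nP(T>n)=E[T;T\le n]$. ∎

The marginal distributions alone do not imply this result. The motion $X(t)=\sqrt t\,Z$ has the marginals of a random walk. Search a large disc minus a small central hole $H$ at time 1, and search $\sqrt t\,H$ at a late time $t$. The ratio of the right side of Equation 11 to the left then approaches approximately $P(T>1)$, which can be made arbitrarily small. Lemma 2 shows that diffusion rules out every such use of misses.

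### 3.2 Upper Bound on Custody

Let $S_t$ now be the region searched for one object by an arbitrary policy. Let $\Lambda_n$ be the time of its last hit up to step $n$, or zero if there is none.

Condition on the other objects, the measurement noises and the policy's randomness. At time zero and at each hit, condition also on the object's path so far. The sets searched until the next hit are then fixed, because all intervening results are misses. The walk restarts from a known point. Applying Lemma 2 to the remaining horizon and summing over these cycles gives

$$\rho\,E\Lambda_n\le E\sum_{t\le n}|S_t|=:\mathcal A_n.\tag{12}$$

To pass from hits to gates, fix an integer $m$ and a residue $r$ modulo $m$. Enlarge $S_t$ to $S_t\cup G(t)$ at the $n_r$ steps $t\le n$ with $t\equiv r$, and let the policy ignore the additional hits. Equation 12 applies to this enlarged search.

Let $H_r$ count the steps in this residue class at which $X(t)\in G(t)$. The last hit of the enlarged search occurs no earlier than $(H_r-1)m$. Hence

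$$EH_r\le1+\frac{\mathcal A_n+\alpha n_r}{\rho m}.$$

Summing over $r$ with $m=\lceil\sqrt n\rceil$ gives

$$\sum_{t\le n}P\big(X(t)\in G(t)\big)\le\frac{\mathcal A_n}{\rho}+m+\frac{\alpha n}{\rho m}=\frac{\mathcal A_n}{\rho}+O(\sqrt n).\tag{13}$$

It suffices to take $n$ divisible by $D$. Let $x_{ij}$ be the expected fraction of channel $j$'s exposures given to object $i$. By Equation 13, that object's mean custody is at most

$$\min\Big(1,\sum_j\frac{A_jx_{ij}}{D\rho_i}\Big)+o(1).$$

Choose $0\le f_{ij}\le A_jx_{ij}/(D\rho_i)$ whose sum over $j$ is this minimum. Since $\sum_ix_{ij}\le1$, these values are feasible in Equation 3. This proves Theorem 1(a).

### 3.3 Efficiency of Rasters

**Lemma 3.** Let $\varepsilon\le0.1$. Suppose a raster is fine and fast, and $\Sigma^{-1/2}e_1$ is distributed as $\beta Z+z$, with $0\le\beta\le1$ and $|z|\le\varepsilon^2$. Then the raster hits with probability at least $1-2\varepsilon$ and uses at most $(1+6\varepsilon)/a$ exposures on average.

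*Proof.* Let $R$ be the index of the tile containing $e_1$. After whitening, each tile lies within $\varepsilon^2$ of its center. The first $R$ tiles therefore lie in the ball of radius $|Z|+3\varepsilon^2$.

Comparing volumes gives $aR\le(|Z|+3\varepsilon^2)^2/2$ in the plane and $aR\le\sqrt{\pi/2}\,(|Z|+3\varepsilon^2)$ along track. In both cases $aER\le1+4\varepsilon^2$.

By the random offset, $e_1$ lies within $\varepsilon^2w$ of a tile boundary with probability at most $4\varepsilon^2$. Together with Equation 5, this shows that outside an event of probability $5\varepsilon^2$, a hit occurs by exposure $R$ whenever $R\le L$.

The failure probability is thus at most $5\varepsilon^2+\varepsilon(1+4\varepsilon^2)\le2\varepsilon$. The mean length is at most $ER+5\varepsilon^2L\le(1+6\varepsilon)/a$. ∎

**Lemma 4.** Let searches run in a fixed order in a window of $B$ exposures, each starting only if at least $\varepsilon B$ exposures remain. Suppose each has length at most $\varepsilon^3B$. Suppose also that their mean lengths, conditional on earlier searches, are bounded by constants with sum at most $(1-2\varepsilon)B$. Then at any given turn, too few exposures remain with probability at most $\varepsilon$.

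*Proof.* The earlier lengths minus their conditional means form a martingale with variance at most $\varepsilon^3B^2$. Too few exposures remain only if this martingale exceeds $\varepsilon B$. Chebyshev's inequality gives the claim. ∎

### 3.4 Holding Custody over an Infinite Horizon

Rasters occasionally fail, and Lemma 3 does not apply to very stale objects. A small reserve must therefore recover lost objects, even after many have been lost together.

**Lemma 5.** Consider one channel of area $A$ under the eigenvalue condition of Theorem 1(b). If its objects satisfy $\sum_iD\rho_i/A\le1-4\theta$ and $\delta\le\delta_0(\theta,\chi)$, a policy keeps each of them in custody for a limiting lower mean fraction of at least $1-\theta$.

*Proof.* Put $b=4104/\theta$. Choose $\varepsilon\le\theta/20$, depending only on $\theta$, such that

$$40\sqrt\varepsilon\,(1+b)^{1+b}\le\theta/2.\tag{14}$$

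Divide the channel's exposures into frames of length $\tau=\lceil\chi/(\delta\varepsilon^4)\rceil$, and set $n_i=\tau D\rho_i/A$. As $\delta\to0$, we have $\tau\to\infty$, while each $n_i$ stays between 1 and a constant depending on $\varepsilon$ and $\chi$. Also $\sum_in_i\le(1-4\theta)\tau$. Throughout, $\delta$ is taken sufficiently small.

*Frame layout.* An object is *fresh* in a frame if it was hit in the preceding frame, and *lost* otherwise. Time zero counts as a hit. The predicted position is the center of the last field that hit it.

The last $P=\lfloor\theta\tau\rfloor\ge\theta\tau/2$ exposures of each frame form the reserve. A lost object requests $R_i=\lceil512n_i\rceil$ of them.

Split the objects greedily into ordered classes, each with $\sum R_i\le P/2$. Since $R_i\le P/4$ and $\sum_iR_i\le513\tau$, there are at most $1+b$ classes. Give each class a fixed window of

$$B=\Big\lceil(1+2\theta)\sum_{i\in\text{class}}n_i+\sqrt\tau\Big\rceil\le\theta\tau$$

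exposures. The windows and reserve fit in a frame, since $(1+2\theta)(1-4\theta)+\theta<1$. An object receives no further exposures in a frame after it is hit.

*Fresh objects.* Each fresh object receives a raster in its class window, with $\Sigma=(1+\theta)\tau DQ_i$, subject to the starting rule of Lemma 4.

At most $(1+\theta)\tau$ exposure periods have passed since its hit, and its increments since then are unobserved. Conditional on past results and on the positions at past hits, its offset therefore has the form required by Lemma 3.

The choice of $\tau$ gives the first part of Equation 5. Because $L$ stays bounded, the second part and $L\le\varepsilon^3B$ hold for small $\delta$. Finally, $1/a=(1+\theta)n_i$ and $(1+6\varepsilon)(1+\theta)\le(1-2\varepsilon)(1+2\theta)$. Lemmas 3 and 4 show that a fresh object goes unhit with probability at most $3\varepsilon$.

*Lost objects.* At the start of a frame, requests are granted in class order until one does not fit. A lost object whose request is not granted is *blocked*.

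For object $i$, whiten coordinates by $\tau DQ_i$. The field then has area $2\pi/n_i$ and lies within $\varepsilon^2$ of its center. Number the frames so that the last hit occurred in frame 0. In frame $m\ge2$, an unblocked lost object receives its requested exposures at independent, uniformly random centers in the disc of radius $8\sqrt m$ about its predicted position.

*Length of a loss.* Fix a horizon of $n$ frames. Suppose the object goes unhit in frame 1 of the numbering above, and condition on everything up to the end of that frame.

Let $T$ be the frame of its next hit, truncated at the horizon, and let $\lambda=E(T-1)$. Let $Y_m$ be its displacement from the position of the last hit to the end of frame $m$. Each lost frame $m\in\{2,\dots,T\}$ is of at least one of four types.

1. *Early frames*, with $m<16$. There are at most 14.

2. *Blocked frames.* Denote their expected number by $\kappa$.

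3. *Far frames*, with $|Y_{m-1}|>6\sqrt m$. There are at most $\max_{1\le l\le T}|Y_l|^2/36$ of these. By Doob's inequality and $E|Y_T|^2=|Y_1|^2+2\lambda$, their expected number is at most $(|Y_1|^2+2\lambda)/9$.

4. *All other frames.* With conditional probability at least $1/2$, the object moves by at most 2 during the frame. Given such a path, each exposure independently hits with probability $1/(32n_im)$. The frame thus produces a hit with conditional probability at least
$$\tfrac12\big(1-e^{-16/m}\big)\ge4/m.$$
Multiplying by $m$ and summing bounds the expected number of these frames by $ET/4=(1+\lambda)/4$.

Adding the four bounds and using $\frac29+\frac14<\frac12$ gives

$$\lambda\le29+|Y_1|^2+2\kappa.\tag{15}$$

Before conditioning on the failure, $Y_1$ is Gaussian with covariance at most $2I$, so $E|Y_1|^4\le32$. The failure has probability at most $3\varepsilon$. By Cauchy–Schwarz, the first two terms of Equation 15 contribute at most $87\varepsilon+\sqrt{96\varepsilon}\le40\sqrt\varepsilon$ per frame.

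Summing over losses, the object's expected fraction of lost frames is at most $40\sqrt\varepsilon$ plus twice its expected fraction of blocked frames.

*Induction over classes.* Let $\ell_k$ be the largest expected lost fraction among the first $k$ classes, with $\ell_0=0$.

An object in class $k$ is blocked only if earlier classes request more than $P/2$ exposures. By Markov's inequality, its blocked fraction is at most $(2/P)\,513\tau\,\ell_{k-1}\le b\,\ell_{k-1}/2$. Hence

$$\ell_k\le40\sqrt\varepsilon+b\,\ell_{k-1}.$$

By Equation 14, every object is lost in an expected fraction of at most $\theta/2$ of the frames, for every horizon $n$.

Take the gate to be a disc about the predicted position. Choose its radius to exceed $w$ plus the oscillation of the walk over two frames with probability at least $1-\theta/2$. On that event, a fresh object lies in its gate throughout the frame. ∎

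### 3.5 Upper Bound on Recovery

**Lemma 6.** Fixed exposures of total normalized size $a$ all miss with probability at least $g(a)$, where

$$g(a)=P\big(|Z|\ge a\sqrt{2/\pi}\big)\ \ \text{(along-track)},\qquad g(a)=e^{-a}\ \ \text{(four-parameter)}.$$

No novelty is claimed for this lemma. The first case follows from [10], since a Gaussian is a mixture of uniform distributions on balls. The second is the Archimedean projection argument used for cylinder coverings, as in [15]. Short proofs are included for completeness.

*Proof.* Along track, write the hit events as $|\langle Z,v_j\rangle-c_j|<h_j$, up to null sets, with unit vectors $v_j$. Their total half-width is $H=\sum h_j=a\sqrt{2/\pi}$.

Following Bang [16], for each $x$ choose signs $s_j$ to maximize $|y|^2/2-\sum s_jh_jc_j$, where $y=x+\sum s_jh_jv_j$. Flipping one sign shows that $s_j(\langle y,v_j\rangle-c_j)\ge h_j$. Thus $y$ is missed by every exposure, and $y$ determines the signs. The map $x\mapsto y$ is therefore an injective piecewise translation.

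With $\phi$ the standard Gaussian density, the miss probability is at least $\int F$, where

$$F(x)=\min_s\phi\Big(x+\sum_js_jh_jv_j\Big).$$

Put $\lambda_j=h_j/H$ and $F_j(x)=\min_\pm\phi(x\pm Hv_j)$. Log-concavity gives $F(\sum\lambda_jx_j)\ge\prod F_j(x_j)^{\lambda_j}$. The Prékopa–Leindler inequality [17] then gives

$$\int F\ge\prod_j\Big(\int F_j\Big)^{\lambda_j}=g(a).$$

In the four-parameter case, write $Z=\sqrt{2s}\,U$. Here $s$ has density $se^{-s}$ and $U$ is uniform on the unit sphere of $\mathbb R^4$. Every planar orthogonal projection of $U$ is uniform on the unit disc. Given $s$, the probability of any hit is therefore at most $a/s$. The miss probability is at least $\int_a^\infty(s-a)e^{-s}ds=e^{-a}$. ∎

Both functions $g$ are log-concave, with $g(0)=1$ and $\int_0^\infty g=1$. In particular, $g(u+v)\le g(u)g(v)$.

Fix an object, and condition on the other objects, the measurement noises and the policy's randomness. Until its first hit, the object receives a fixed sequence of exposures, of sizes $a_1,a_2,\dots$. Let $u_j=a_1+\dots+a_j$, and let $q_j\ge g(u_j)$ be the probability that the first $j$ miss. Then

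$$\sum_{j\le m}\min(1,a_j)\,q_{j-1}\ \ge\ \sum_{j\le m}g(u_{j-1})\int_0^{a_j}g\ \ge\ \int_0^{u_m}g\ \ge\ 1-g(u_m)\ \ge\ 1-q_m.\tag{16}$$

Let $T_i$ be the exposure of the first hit on object $i$. Let $x_{ik}$ be the probability that exposure $k$ is given to $i$ and $T_i\ge k$. Averaging Equation 16 gives

$$P(T_i\le k)\le\min\Big(1,\sum_{l\le k}p_{il}x_{il}\Big).$$

For each $i$, reduce the latest $x_{ik}$ until $\sum_kp_{ik}x_{ik}\le1$. This preserves the last inequality and makes $x$ feasible in Equation 4.

Set the reward after the last exposure to zero. The expected reward is then

$$\sum_{i,k}(r_{ik}-r_{i,k+1})P(T_i\le k)\le\sum_{i,k}r_{ik}p_{ik}x_{ik}\le V_{LP}.$$

This proves Theorem 2(a).

### 3.6 Proof Conclusion

*Theorem 1(b).* Take an optimal $f$ in Equation 3. Independently assign each object to at most one channel, choosing $j$ with probability $(1-5\theta)f_{ij}$. Discard any channel whose load $\sum D\rho_i/A_j$ exceeds $1-4\theta$, and apply Lemma 5 to the rest.

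Each object contributes a load of at most $2\pi\delta\le\theta/2$. Given that $i$ is assigned to $j$, the remaining load has mean at most $1-5\theta$ and variance at most $2\pi\delta$. The channel is therefore discarded with probability at most $8\pi\delta/\theta^2\le\theta$. Hence

$$C\ge(1-5\theta)(1-\theta)^2C_{LP}\ge(1-7\theta)C_{LP}.$$

*Theorem 2(b).* Take an optimal $x$ in Equation 4. For each block $b$, put $y_{ib}=\sum_{k\in b}p_{ik}x_{ik}$. Independently assign each object to at most one block, choosing $b$ with probability $(1-10\varepsilon)y_{ib}$.

Within a block, search the assigned objects in index order under the starting rule of Lemma 4. Use one centered exposure or a raster, as scale separation provides. An object's starting time is independent of its trajectory and of its own assignment, so Lemma 3 applies.

The conditional mean lengths in a block, averaged over assignments, are bounded by constants with sum at most

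$$(1-10\varepsilon)(1+6\varepsilon)(1+\varepsilon)B\le(1-2\varepsilon)B.$$

By Lemmas 3 and 4, an assigned object is hit with probability at least $(1-\varepsilon)(1-2\varepsilon)$. Allowing for the variation of $r_{ik}$ within a block,

$$V^*\ge\frac{(1-10\varepsilon)(1-\varepsilon)(1-2\varepsilon)}{1+\varepsilon}V_{LP}\ge(1-14\varepsilon)V_{LP}.\qquad∎$$

## 4. EXAMPLE RESULTS

The following examples are analytic consequences of the theorems. No simulation is used.

### 4.1 A Diffusing Catalog

Let $Q_i=\sigma^2I$, let all objects be visible to all channels, and put $\Omega=\sum_jA_j/D$. Then

$$C_{LP}=\min\Big(N,\frac{\Omega}{2\pi\sigma^2}\Big).$$

A sensor imaging one square degree every 15 seconds covers 5760 square degrees per day. If each axis diffuses at $0.25$ deg²/day, no policy holds more than 3667 objects on average.

Neither measurement accuracy nor search depth enters the formula. In the limit of Theorem 1(b), neither can increase capacity by a fixed fraction.

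### 4.2 Orbital Recovery after an Outage

White noise in the drift rate makes the along-track error an integrated Brownian motion. Write its standard deviation as $\sigma(t)=\sigma_0(t/t_0)^{3/2}$. Suppose that observations resume after time $t_0$, with one exposure of width $w$ every $\Delta$.

By Theorem 2(a) with unit rewards, the expected number of objects ever recovered is at most

$$\sum_{k\ge1}\sqrt{\frac\pi8}\,\frac{w}{\sigma(t_0+k\Delta)}\le\sqrt{\frac\pi2}\,\frac{w}{\sigma_0}\,\frac{t_0}{\Delta}.\tag{17}$$

This is finite even with unlimited time.

The constant is sharp. Suppose that $\sigma_0\ge w/\varepsilon^2$, that all objects are visible, and that $N$ exceeds the bound. Stop at time $t_0/\varepsilon^2$, and use blocks of duration about $\varepsilon t_0/2$. The problem is $\varepsilon$-separated for small $\Delta$. Theorem 2(b) then recovers a fraction $1-15\varepsilon-o(1)$ of the bound as $\Delta\to0$.

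## 5. DISCUSSION

The upper bounds hold at every problem size and can serve as benchmarks for tree search. They remain valid with slew limits or independent missed detections, since the ideal sensor can simulate either. The matching policies are asymptotic and require the ideal sensor. In particular, the proof of Lemma 5 gives no practically useful value of $\delta_0$.

Theorem 1 concerns random walks on an unbounded plane and does not give the steady-state capacity for Keplerian motion. Theorem 2 covers linearized orbital motion, but it rewards first detections only. Its sharp planar form is not proved here for a general six-dimensional state. Neither theorem treats crowded fields in which one exposure serves many objects.

Lookahead may still improve accuracy below capacity. It may also matter in recovery when the field and the uncertainty are of similar size. The exact custody capacity under imperfect detection is a natural next question.

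## 6. CONCLUSION

Limits on field-of-view-limited tasking were derived for all closed-loop policies that address one object per exposure. For planar Gaussian random walks, custody costs at least $2\pi\sqrt{\det Q}$ of searched area per object per step. With ideal detection, bounded heterogeneity and slow motion, rasters with a small reserve attain this cost asymptotically over an infinite horizon. For Gaussian along-track and four-parameter motion, recovery is bounded by a linear program that is asymptotically exact under scale separation.
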